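\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The projected multi-gradient method can stay away from the Pareto set: a sharp bound on its limiting gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic multi-gradient (SMG) method of Liu and Vicente steps against the minimum-norm convex combination of sampled gradients and projects the result onto a compact convex set. Its convergence rates are stated for a weighted sum whose weights are produced by the run itself. We determine how much Pareto optimality the method guarantees.

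Let $D$ be the smallest tolerance within which a single feasible point minimizes all the objectives. For smooth convex objectives, with the stepsizes and noise conditions of Liu and Vicente, the best expected Pareto gap among $k$ iterates is at most $D+\mathcal{O}(1/\sqrt{k})$, or $D+\mathcal{O}(1/k)$ under strong convexity. We show that the limiting level $D$ is sharp. For every $\eps\in(0,1)$ there are two strongly convex quadratics on a box in $\R^4$ for which, almost surely and from any starting point, all late iterates and all their convex combinations have gap at least $(1-\eps)D>0$. This holds for all predetermined vanishing stepsizes with divergent sum, and all independent additive gradient errors that have densities and tend to zero.

The failure is caused by the projection. With exact gradients, small stepsizes with divergent sum, and an open set of starting points, the gap stays bounded away from zero for suitable quadratics on every convex body of dimension at least four, with condition number arbitrarily close to one. For $m$ objectives in dimension at least $m+4$, every continuous rule that computes nonnegative weights from the current gradients fails in the same sense on some smooth strongly convex problem over a box, unless the ratios of its weights are constant.
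\end{abstract}

\section{Introduction}

A multi-objective optimization (MOO) problem asks for a compromise among several criteria. We consider
\begin{equation}\label{moo}
\begin{array}{rl}
\min & F(x)=(f_1(x),\ldots,f_m(x))^\top\\[0.5ex]
\text{s.t.} & x\in\X,
\end{array}
\end{equation}
where the $f_i:\R^n\to\R$ are smooth and convex and $\X$ is compact and convex. A feasible point is (weakly) Pareto optimal if no feasible point is strictly better in every objective. The least one expects from a method for~\eqref{moo} is that some of its late iterates, or some average of them, come close to having this property.

\subsection{Deterministic multi-gradient methods}

Without constraints, the negative of the shortest vector in the convex hull of the gradients is a descent direction for all the objectives whenever it is nonzero~\cite{Desideri,FS}. The resulting multi-gradient method has the rates of gradient descent~\cite{FVV}. Constraints are classically placed inside the subproblem that defines the direction, which preserves descent~\cite{DI,FS}; see~\cite{LWC} for a recent method of this type.

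A cheaper alternative is to compute the direction as if there were no constraints and to project afterwards. It is well known that projecting a descent direction other than the negative gradient can destroy descent~\cite{Bertsekas}. Here, however, the shortcut looks harmless. Each step is a projected gradient step on a convex combination of the objectives, and so every fixed point is Pareto optimal.

\subsection{Stochastic multi-gradient methods}

Mercier, Poirion, and D\'esid\'eri~\cite{MPD} introduced a version with sampled gradients. Liu and Vicente~\cite{LV} identified the bias of its direction and analyzed the variant that projects afterwards, called the stochastic multi-gradient (SMG) method. Write $S(x,\lambda)=\sum_i\lambda_if_i(x)$, and let $\lambda_k$ be the minimum-norm weights of the true gradients at $x_k$. For gradient errors of the order of the stepsize, they proved that for every $x_*\in\X$
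\begin{equation}\label{LVrate}
\min_{j\le k}\E[S(x_j,\lambda_j)]-\E[S(x_*,\bar\lambda_k)]\;\le\;\mathcal{O}(1/k)
\end{equation}
under strong convexity, where $\bar\lambda_k$ is an average of $\lambda_1,\ldots,\lambda_k$. Under convexity the rate is $\mathcal{O}(1/\sqrt k)$~\cite[Theorems~5.1 and~5.3]{LV}. To pass from~\eqref{LVrate} to a Pareto point, they suppose that the weights converge. With one further assumption they obtain a rate for the iterates~\cite[Theorem~5.2]{LV}.

Later work has concentrated on the bias. Zhou et al.~\cite{Zhou} gave a convex example, the closest earlier result to ours, in which noise of fixed size keeps SMG and related methods from Pareto optimality. Methods that correct the bias appear in~\cite{CFYC,MoCo,Zhou}. For SMG itself without constraints, Chen~\cite{Chen}, improving on~\cite{CFYC}, showed that a constant stepsize and any diverging batch size drive the averaged stationarity measure to zero. These results suggest that the method is sound once the noise is made to vanish. We are not aware of an earlier result deciding this for the projected method.

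\subsection{Contributions of this paper}

We show that the projected method can remain far from the Pareto set with vanishing noise or with none, and we find how far. Optimality is measured by the Pareto gap $u(x)$, the largest amount by which all the objectives can be improved together. The relevant scale is the distance $D$, in the maximum norm, from $F(\X)$ to the vector of individual minima.

The argument behind~\eqref{LVrate} gives $\liminf_k\E[u(x_k)]\le D$ (Theorem~\ref{th:upper}). Our main result, Theorem~\ref{th:main}, is that $D$ cannot be replaced by $(1-\eps)D$. The example has two strongly convex quadratic objectives and simple bounds on four variables, and its condition number grows as $\eps\to0$. It applies from every starting point to the stepsizes and the Gaussian sampling model of~\cite{LV}, and averaging the iterates does not help. It does not contradict the theorems of~\cite{LV}. It shows that convergence of the weights does not follow from the hypotheses of~\eqref{LVrate}, and that~\eqref{LVrate} does not imply approach to the Pareto set.

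Two further results concern exact gradients, small stepsizes with divergent sum, and an open set of starting points. Theorem~\ref{th:body} produces failure on every convex body of dimension $n\ge4$, and below every condition number larger than one. Theorem~\ref{th:rules} shows that, for $n\ge m+4$, no other continuous way of choosing nonnegative weights from the current gradients is safe, apart from keeping their ratios fixed.

All the examples use one mechanism. The gradient components normal to an active constraint are erased by the projection, but they still select the weights. We use them to build a relay that switches between two objectives forever. Oscillation under relay feedback is classical~\cite{Tsypkin}, and we pass from continuous to discrete time by the differential inclusion method~\cite{BHS}. That noise steers iterates away from unstable points is also familiar~\cite{Pemantle}. Since our noise may decay arbitrarily fast, we argue by volume expansion, an idea used for learning in games in~\cite{CP}.

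\subsection{Organization of this paper}

Section~\ref{sec:smg} describes the method and proves the upper bound. The relay is studied in Section~\ref{sec:relay} and turned into lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:rules} treats other weighting rules, and Section~\ref{sec:conc} contains final remarks.

\section{The stochastic multi-gradient method and the Pareto gap}\label{sec:smg}

Let $\Delta^m$ be the unit simplex and $P_\X$ the Euclidean projection onto $\X$. Given $x_1\in\X$ and predetermined stepsizes $\alpha_k>0$, the SMG method observes $g_{i,k}=\nabla f_i(x_k)+e_{i,k}$ and sets
\begin{equation}\label{smg}
\lambda^g_k\in\argmin_{\lambda\in\Delta^m}\Big\|\sum_{i=1}^m\lambda_ig_{i,k}\Big\|,\qquad
g_k=\sum_{i=1}^m(\lambda_k^g)_i\,g_{i,k},\qquad
x_{k+1}=P_\X(x_k-\alpha_kg_k).
\end{equation}
With $f_i^*=\min_\X f_i$, define
\[
u(x)=\max_{x'\in\X}\min_i\,\big(f_i(x)-f_i(x')\big),\qquad
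D=\min_{x\in\X}\max_i\,\big(f_i(x)-f_i^*\big).
\]
The gap $u$ is a standard merit function~\cite{TFY}. It is continuous and nonnegative on $\X$, and it vanishes exactly at the Pareto optimal points. In contrast, $D=0$ only if the objectives have a common minimizer.

\begin{assumption}\label{ass:conv}
(\textbf{Smoothness and convexity}) The set $\X$ is compact and convex, with diameter $\Theta$. Each $f_i$ has an $L$-Lipschitz gradient, and $f_i-\frac c2\|\cdot\|^2$ is convex for some $c\ge0$.
\end{assumption}

\begin{assumption}\label{ass:mom}
(\textbf{Moment bounds}) There are constants $C_e$ and $L_g$ such that, for all $k$, $\E[\max_i\|e_{i,k}\|]\le C_e\alpha_k$ and $\E[\|g_k\|^2]\le L_g^2$.
\end{assumption}

These moment bounds follow from~\cite[Assumptions~5.1--5.3]{LV}. The next result is the telescoping argument of~\cite{LV}, applied at a well-chosen comparison point.

\begin{theorem}\label{th:upper}
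(\textbf{upper bound on the gap}) Let Assumptions~\ref{ass:conv} and~\ref{ass:mom} hold, and put $C_0=L_g^2+2\Theta C_e$. If $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, then $\liminf_k\E[u(x_k)]\le D$. Moreover,
\[
\min_{j\le k}\E[u(x_j)]\;\le\;D+
\begin{cases}
2C_0/(c(k+1)) & \text{if $c>0$ and $\alpha_k=2/(c(k+1))$,}\\[0.5ex]
\big(\Theta^2/(2\bar\alpha)+\bar\alpha C_0\big)/\sqrt k & \text{if $\alpha_k=\bar\alpha/\sqrt k$.}
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $\bar x$ attain the minimum that defines $D$. For all $x\in\X$ and $\lambda\in\Delta^m$,
\[
u(x)\;\le\;S(x,\lambda)-\sum_i\lambda_if_i^*\;\le\;S(x,\lambda)-S(\bar x,\lambda)+D.
\]
Taking $\lambda=\lambda_k^g$ and using convexity, we get
\[
g_k^\top(x_k-\bar x)\;\ge\;u(x_k)-D+\frac c2\|x_k-\bar x\|^2-\Theta\max_i\|e_{i,k}\|.
\]
Since $P_\X$ is nonexpansive, $d_k=\E[\|x_k-\bar x\|^2]$ satisfies
\[
2\alpha_k\big(\E[u(x_k)]-D\big)\;\le\;(1-c\alpha_k)d_k-d_{k+1}+C_0\alpha_k^2.
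\]
Summation gives the first claim, because $\sum_{j\le k}\alpha_j^2/\sum_{j\le k}\alpha_j\to0$. For $\alpha_j=2/(c(j+1))$, multiply the $j$-th inequality by $j/(2\alpha_j)$ and sum, to obtain $\sum_{j\le k}j(\E[u(x_j)]-D)\le kC_0/c$. For $\alpha_j=\bar\alpha/\sqrt j$, divide by $\alpha_j$ and use $d_j\le\Theta^2$, to obtain $2\sum_{j\le k}(\E[u(x_j)]-D)\le\Theta^2/\alpha_k+2C_0\bar\alpha\sqrt k$.
\end{proof}

\section{Switching between two quadratics}\label{sec:relay}

Fix positive parameters $A,B,K,r_0,r_1$ and $\delta\le1$ such that
\begin{equation}\label{par}
\begin{gathered}
r_0<1<r_1<B<Kr_0,\qquad \delta\,(1-r_0-Ar_1/K)>2Ar_0,\\
(K-1)(B-r_1)>K\delta(1-r_0).
\end{gathered}
\end{equation}
Then $K>\max\{1,A\}$ and $\mu=Kr_0-B>0$. Two admissible choices are given in Lemma~\ref{lem:choice}.

A point $\xi\in\R^3$ has Euclidean coordinates $(y,w,r)$. We describe it by $(y,v,r)$, where $v=\sqrt{K/A}\,w$, but norms and gradients always refer to $(y,w,r)$. For $t\in\R$ let
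\[
h_t(\xi)=\tfrac12(y^2-2ty+1)+\tfrac A2(v^2-2tvr+r^2)+\tfrac\delta2(r-1)^2.
\]
Thus $h_t=h_0-t\theta$ with $\theta=y+Avr$. The functions $h_t$ with $|t|\le1$ are the convex combinations of the strongly convex quadratics
\[
h_{\pm1}(\xi)=\tfrac12(y\mp1)^2+\tfrac A2(v\mp r)^2+\tfrac\delta2(r-1)^2.
\]
With $s$ denoting time, the equation $\dot\xi=-\nabla h_t(\xi)$ reads
\begin{equation}\label{ode}
\dot y=t-y,\qquad \dot v=K(tr-v),\qquad \dot r=\delta(1-r)+A(tv-r).
\end{equation}
Put $q=v-By$ and $\varphi=Kv-By$. Then
\begin{equation}\label{qdot}
\dot q=(Kr-B)\,t-\varphi.
\end{equation}
A \emph{relay trajectory} is a locally absolutely continuous solution of~\eqref{ode} on $[0,\infty)$, where $t(s)\in[-1,1]$ is measurable and equals $\sign q$ at almost every time at which $q\ne0$.

For large $B$ and $K$ the picture is as follows. With $t=1$ the point falls quickly into the valley $v=r$ of $h_1$ and slides along it. When $y$ has grown to about $r/B$, the relay switches, and the point drops into the valley $v=-r$ of $h_{-1}$ and slides back. So $y$ stays small, while both slides push $r$ toward one. If $\delta/A$ is small, the Pareto points with small $y$ have $r$ near zero.

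\subsection{The continuous case}

Let $\ell=r-(A/K)|v|$, and define the compact sets
\[
Y=\{|y|\le2,\ |v|\le r_1,\ |r|\le r_1\},\qquad
Q=\{\xi\in Y:\ell\ge r_0\},\qquad
G=\{\xi\in Q:|\varphi|\ge\mu/2\}.
\]
The set $Q$ is convex, and $Kr-B\ge\mu$ on it. The point $(y,v,r)=(0,1,1)$ is interior to $G$.

For $\sigma=\pm1$, equation~\eqref{ode} gives
\begin{equation}\label{ldot}
\frac{d}{ds}\Big(r-\frac AK\sigma v\Big)=\delta(1-r)+A(1+\sigma t)(\sigma v-r).
\end{equation}
By~\eqref{par} we may fix $r_0'>r_0$ with $\gamma_0=\delta(1-r_0'-Ar_1/K)-2Ar_0'>0$. Since $r\le\ell+Ar_1/K$ and $r-|v|\le\ell$ on $Y$,
\begin{equation}\label{lpush}
\text{the right side of~\eqref{ldot} is at least $\gamma_0$ if $\xi\in Y$, $\ell\le r_0'$, $\sigma v=|v|$, and $|t|\le1$.}
\end{equation}

\begin{lemma}\label{lem:switch}
(\textbf{perpetual switching}) There is $T_0>1$ with the following property. Every relay trajectory that starts in $G$ lies in $\inte Q$ for $s>0$, and has times $0<s_1<s_2<\cdots$ with
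\[
s_1\le T_0,\qquad 1/T_0\le s_{j+1}-s_j\le T_0,\qquad \xi(s_j)\in\inte G,
\]
such that $q$ is nonzero on the intervals $(s_j,s_{j+1})$, with alternating signs.
\end{lemma}

\begin{proof}
By~\eqref{ode}, $\max\{|v|,|r|\}$ cannot increase while it exceeds one, and $|y|<2$ for $s>0$. Hence the trajectory stays in $Y$. The inequalities
\[
\tfrac{d}{ds}|r|\le\delta+Ar_1-(\delta+A)|r|,\qquad \tfrac{d}{ds}|v|\le K(|r|-|v|)
\]
then give $|r|<r_1$ and $|v|<r_1$ for $s>0$, and~\eqref{lpush} gives $\ell>r_0$.

Suppose that $q=0$ on an initial interval. There $\varphi=(K-1)By$, and~\eqref{qdot} forces $t=\varphi/(Kr-B)$ almost everywhere. Therefore
\[
\dot y=\frac{K(B-r)}{Kr-B}\,y,\qquad |y(0)|\ge\frac{\mu}{2(K-1)B}.
\]
As $r\le r_1<B$, $|y|$ grows at a uniform exponential rate, so the length of this interval is uniformly bounded. Thus $q\ne0$ at some uniformly bounded time. By the symmetry $(y,v,t)\mapsto(-y,-v,-t)$, assume that $q>0$ then.

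While $q>0$ we have $\dot y=1-y$ and $q\le r_1-By$. Since $r_1<B$, $q$ returns to zero within a uniformly bounded time. Let $s_1$ be the first such return, and put
\[
\psi=Kr-B-\varphi=K(r-v)-B(1-y).
\]
Just before $s_1$ we have $\dot q=\psi$, so $\psi(s_1)\le0$. If $\psi(s_1)=0$, then $K(r-v)=B(1-y)=B-v$ at $s_1$, and the left derivative of $\psi$ there is
\[
K\delta(1-r)-K(K+A)(r-v)+B(1-y)=K\delta(1-r)-(K+A-1)(B-v).
\]
This is negative by~\eqref{par}. Then $q$ would be positive and increasing just before reaching zero, which is impossible. Hence $\psi(s_1)<0$.

By~\eqref{qdot}, $\dot q\le\psi$ for every $t\in[-1,1]$, so $q<0$ immediately after $s_1$. Also $\varphi(s_1)>Kr-B\ge\mu$, so $\xi(s_1)\in\inte G$. We repeat the argument with alternating signs to obtain $s_2,s_3,\ldots$ Between consecutive times $\varphi$ changes by at least $2\mu$ at bounded speed, which bounds $s_{j+1}-s_j$ from below.
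\end{proof}

We now locate the oscillation, using two functions whose derivatives do not involve $t$:
\[
V=r+\frac AK\Big(|q|-\frac B2y^2\Big),\qquad H=|q|+\frac{(K-1)B}{2}y^2.
\]

\begin{lemma}\label{lem:omega}
(\textbf{limiting region}) As $s\to\infty$, the relay trajectories that start in $G$ approach, uniformly, the compact set
\[
\Omega=\Big\{\xi\in Q:\ |y|\le\frac{r_1}{B},\quad V\ge1-\frac{AB}{K\delta},\quad H\le\frac{Kr_1-B}{\min\{K,2\}}\Big\}.
\]
\end{lemma}

\begin{proof}
If $|y|>r_1/B$, then $q$ and $y$ have opposite signs and $\frac d{ds}|y|\le-1$. So the first inequality holds for $s\ge2$. By Lemma~\ref{lem:switch}, $t=\sign q=\pm1$ for almost every $s\ge T_0$. At such times, \eqref{ode} and~\eqref{qdot} yield
\[
\frac{d}{ds}\Big(|q|-\frac B2y^2\Big)=K(r-tv)-B(1-y^2).
\]
It follows, using $\delta\le1$ in the first line, that
\begin{align*}
\dot V&=\delta(1-r)-\frac{AB}{K}(1-y^2)\;\ge\;\delta(1-V)-\frac{AB}K,\\
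\dot H&=Kr-B-K|q|-(K-1)By^2\;\le\;Kr_1-B-\min\{K,2\}H.
\end{align*}
Thus the other two inequalities hold up to errors that decay exponentially, uniformly over the trajectories. The conclusion follows from the compactness of $Q$.
\end{proof}

The first choice of parameters below makes the gap on $\Omega$ large. The second keeps it positive while the quadratics are almost isotropic.

\begin{lemma}\label{lem:choice}
(\textbf{two choices of parameters})
\begin{enumerate}
\item[(a)] Let $0<\epsilon<1/6$, $A=8$, $\delta=\epsilon$, $r_0=\epsilon/20$, $r_1=2$, and $B=2/\epsilon$. For large $K$, \eqref{par} holds and $\Omega\subset U_\epsilon=\{|y|<2\epsilon,\ r>3/4\}$. For each $\xi$ in the closure of $U_\epsilon$, one of the two points $\hat\xi=(\pm1,0,0)$ satisfies
\begin{equation}\label{biggap}
\min\big\{h_1(\xi)-h_1(\hat\xi),\ h_{-1}(\xi)-h_{-1}(\hat\xi)\big\}\;\ge\;\tfrac12(1-5\epsilon)+2\epsilon^2.
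\end{equation}
\item[(b)] Let $1<K\le2$, $A=\eta^3$, $\delta=1$, $r_0=1-\eta^2$, $r_1=1+\eta^2$, and $B=K(1-\eta)$. For small $\eta>0$, \eqref{par} holds and $\nabla h_t(\xi)\ne0$ for all $\xi\in\Omega$ and $t\in\R$. For each fixed $t$, $\nabla^2h_t\to\operatorname{diag}(1,K,1)$ as $\eta\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases~\eqref{par} follows by substitution.

(a) On $\Omega$ we have $|y|\le\epsilon$ and $|q|\le4$, so $r\ge V-A|q|/K\ge1-\mathcal{O}(1/K)$. This gives the inclusion. For~\eqref{biggap}, assume by symmetry that $v\ge0$ and take $\hat\xi=(1,0,0)$. Then $h_1(\hat\xi)=\epsilon/2$ and $h_{-1}(\hat\xi)=2+\epsilon/2$, whereas $h_1(\xi)\ge\frac12(1-2\epsilon)^2$ and $h_{-1}(\xi)\ge\frac12(1-2\epsilon)^2+\frac94$.

(b) On $\Omega$ we have $|q|\le H\le\eta+\eta^2$ and $V\ge1-A(1-\eta)$. Suppose that $\nabla h_t(\xi)=0$ at some $\xi\in\Omega$. By~\eqref{ode}, $t=y$, $v=yr$, and $1-r=Ar(1-y^2)$. Hence $|q|=(B-r)|y|$, and $y=\mathcal{O}(\eta)$ because $B-r\to K-1$. Since $r=1+\mathcal{O}(\eta^2)$ on $Q$, we get $1-r=A(1+\mathcal{O}(\eta^2))$, and so
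\[
V\;\le\;r+\frac AK|q|\;\le\;1-A\Big(1-\frac\eta K+\mathcal{O}(\eta^2)\Big).
\]
For small $\eta$ this contradicts the lower bound on $V$, as $K>1$. Finally, $\nabla^2h_t$ has diagonal $(1,K,1+A)$, and its off-diagonal entries are $0$ or $-t\sqrt{AK}$.
\end{proof}

\subsection{The discrete case}

Let $Y_1$ be the set of points within distance one of $Y$. We call the step from $\xi_k$ to $\xi_{k+1}$ a \emph{$\rho$-step} if
\begin{equation}\label{rhostep}
\xi_{k+1}=\xi_k-\alpha_k\big(\nabla h_{t_k}(\xi_k)+p_k\big),\qquad \|p_k\|\le\rho,\qquad |t_k|\le1,
\end{equation}
where $t_k=\sign q(\xi_k)$ in case $|q(\xi_k)|\ge\rho$.

\begin{lemma}\label{lem:disc}
(\textbf{robustness}) Let $U\supset\Omega$ be open. The following holds for all small $\rho\in(0,1)$. Suppose that $0<\alpha_k\le\rho$, $\sum_k\alpha_k=\infty$, and $\xi_1\in G$, and that step $k$ is a $\rho$-step whenever $\xi_1,\ldots,\xi_k\in Y_1$. Then all $\xi_k$ lie in $Y_1$, all but finitely many lie in $U$, and each of the inequalities $q(\xi_k)\ge\rho$ and $q(\xi_k)\le-\rho$ holds infinitely often.
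\end{lemma}

\begin{proof}
We may assume that every step is a $\rho$-step, by redefining the sequence after its first point outside $Y_1$, if there is one. By Lemma~\ref{lem:omega}, there is $T\ge T_0$ such that all relay trajectories from $G$ lie in $U$ for $s\ge T$. Assign to $\xi_k$ the time $\tau_k=\sum_{j<k}\alpha_j$. We claim that, for small $\rho$,
\begin{enumerate}
\item[(i)] $\xi_k\in Y_1$ whenever $\tau_k\le5T$, and $\xi_k\in U$ whenever $T\le\tau_k\le5T$;
\item[(ii)] $\xi_k\in G$ for some $k$ with $T\le\tau_k\le4T$;
\item[(iii)] $q(\xi_k)\ge\rho$ for some $k$, and $q(\xi_k)\le-\rho$ for some $k$.
\end{enumerate}

Otherwise, take counterexamples with $\rho\to0$. By Gronwall's inequality, their piecewise linear interpolants are uniformly bounded and uniformly Lipschitz on bounded time intervals. Along a subsequence they converge locally uniformly, and the piecewise constant interpolants of $t_k$ converge weakly-$*$ in $L^\infty$. Since $\nabla h_t$ is affine in $t$, the limit solves~\eqref{ode}. On a compact interval where the limiting $q$ is nonzero, the $t_k$ eventually equal its sign. Thus the limit is a relay trajectory from $G$.

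This trajectory stays in $Q$ and lies in $U$ on $[T,5T]$. By Lemma~\ref{lem:switch}, it visits $\inte G$ during $[2T,3T]$, and $q$ takes both signs on $[0,3T]$. Uniform convergence then gives (i)--(iii) along the subsequence, a contradiction.

We now restart at the index given by (ii) and repeat. Consecutive restart times differ by between $T$ and $4T$, so the corresponding translates of $[T,5T]$ cover $[T,\infty)$. All the conclusions follow.
\end{proof}

\section{Lower bounds for the stochastic multi-gradient method}\label{sec:lower}

One active constraint suffices to make the minimum-norm weights act as the relay. For $n\ge4$ write $x=(\xi,\zeta,z)\in\R^3\times\R^{n-4}\times\R$, and consider the two quadratics
\begin{equation}\label{obj}
f_\pm(x)=h_{\pm1}(\xi)+\tfrac12\|\zeta\|^2+\tfrac12z^2+z\Big(M^2\mp\frac{q(\xi)}M\Big).
\end{equation}
The parameter $M$ is chosen after those in~\eqref{par}, and the constants in $\mathcal{O}(\cdot)$ below do not depend on it. Write the sampled gradients as $\nabla f_\pm(x)+e_\pm=a\mp b$, so that
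\begin{align*}
a&=\big(\nabla h_0,\ \zeta,\ M^2+z\big)+\tfrac12(e_++e_-),\\
b&=\big(\nabla\theta+z\nabla q/M,\ 0,\ q/M\big)+\tfrac12(e_--e_+).
\end{align*}
If $b\ne0$, the subproblem in~\eqref{smg} has the solution
\begin{equation}\label{clip}
\lambda^g=\Big(\frac{1+t}2,\frac{1-t}2\Big),\qquad g=a-tb,\qquad t=P_{[-1,1]}\Big(\frac{a^\top b}{\|b\|^2}\Big).
\end{equation}
Let $Z=\{x:\xi\in Y_1,\ \|\zeta\|\le1,\ 0\le z\le1\}$, and let $\hat z$ be the last unit coordinate vector.

\begin{lemma}\label{lem:weights}
(\textbf{the weights act as a relay}) Let $\rho>0$, and let $M$ be large enough. The functions $f_\pm$ are strongly convex, they are nonnegative on $\{z\ge0\}$, and $f_\pm(x)\ge h_{\pm1}(\xi)$ on $Z$. If $x\in Z$ and $\|e_\pm\|\le M^{-2}$, then $\|b\|\ge1/4$, the $z$-component of $g$ is at least one, and its $\xi$-component is within $\rho/2$ of $\nabla h_t(\xi)$. If also $|q|\ge\rho$, then $t=\sign q$.
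\end{lemma}

\begin{proof}
The Hessian of $f_\pm$ is $\operatorname{diag}(\nabla^2h_{\pm1},I)+\mathcal{O}(1/M)$. At the point with $y=v=\pm1$, $r=1$, $\zeta=0$, $z=0$, the function $f_\pm$ vanishes and its gradient is a positive multiple of $\hat z$. By convexity, $f_\pm\ge0$ on the half-space. On $Z$ we have $M^2\mp q/M>0$, so $f_\pm\ge h_{\pm1}$.

The first component of $b$ is $1-Bz/M+\mathcal{O}(M^{-2})$, which is at least $1/4$. The $z$-component of $g$ is $M^2+\mathcal{O}(1)$, and its $\xi$-component is $\nabla h_t+\mathcal{O}(1/M)$. Finally, $\|b\|=\mathcal{O}(1)$ and $a^\top b=Mq+\mathcal{O}(1)$, so the last claim follows from~\eqref{clip}.
\end{proof}

\subsection{The stochastic case}

\begin{assumption}\label{ass:noise}
(\textbf{Vanishing stepsizes and noise}) We have $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. The random vectors $e_k=(e_{1,k},\ldots,e_{m,k})$ are independent over $k$, each has a density on $\R^{mn}$, and $e_k\to0$ almost surely.
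\end{assumption}

The sampling model of~\cite[Section~5.3]{LV} gives independent errors $e_{i,k}\sim\mathcal{N}(0,\sigma_{i,k}^2I)$ with $0<\sigma_{i,k}=\mathcal{O}(\alpha_k)$. With stepsizes of order $1/k$ or $1/\sqrt k$, it satisfies Assumptions~\ref{ass:mom} and~\ref{ass:noise}, as well as~\cite[Assumption~5.2]{LV}.

\begin{theorem}\label{th:main}
(\textbf{sharpness of the upper bound}) For every $\eps\in(0,1)$ there are a box $\X\subset\R^4$, two strongly convex quadratics with $D\ge1/2$, and a closed convex set $\mathcal{C}\subset\X$ with
\[
u(x)\;\ge\;(1-\eps)D\qquad\text{for all }x\in\mathcal{C},
\]
such that the following holds. For every $x_1\in\X$ and all stepsizes and errors satisfying Assumption~\ref{ass:noise}, almost surely $x_k\in\mathcal{C}$ for all large $k$. Moreover, almost surely both $\lambda_k^g$ and the true weights $\lambda_k$ equal each of $(1,0)$ and $(0,1)$ infinitely often.
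\end{theorem}

\begin{proof}
Take the parameters of Lemma~\ref{lem:choice}(a) with $\epsilon=\eps/6$, and take $\rho$ from Lemma~\ref{lem:disc} for $U=U_\epsilon$. Use the objectives~\eqref{obj} with $n=4$ and $M$ large, and let
\[
\X=Y\times[0,1],\qquad \mathcal{C}=\{x\in\X:\ |y|\le2\epsilon,\ r\ge3/4\}.
\]
Both minimum values $f_\pm^*$ are zero. Since $\frac12(f_++f_-)\ge h_0\ge\frac12$ on $\X$ and $f_\pm(0)=\frac12(1+\epsilon)$, we have $\frac12\le D\le\frac12(1+\epsilon)$. By~\eqref{biggap}, $u\ge\frac12(1-5\epsilon)\ge(1-6\epsilon)D$ on $\mathcal{C}$. It remains to follow the iterates.

\medskip\noindent\emph{Step 1: the iterates enter $\inte Q\times\{0\}$.}
Fix a realization with $e_k\to0$. By Lemma~\ref{lem:weights}, $z_{k+1}\le\max\{z_k-\alpha_k,0\}$ for large $k$, so eventually $z_k=0$. For small $\alpha_k$, the point $\xi_k-\alpha_k\nabla h_{t_k}(\xi_k)$ lies in $Y$, since by~\eqref{ode} each of its coordinates is a convex combination of numbers in the permitted interval. As $P_Y$ is nonexpansive, the late steps have the form~\eqref{rhostep} with $p_k\to0$. They are $\rho$-steps by Lemma~\ref{lem:weights}.

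Reading~\eqref{rhostep} coordinate by coordinate gives
\[
\limsup_k|y_k|\le1,\qquad \limsup_k|v_k|\le\limsup_k|r_k|\le\frac{\delta+2A}{\delta+A}<2,
\]
where $(y_k,v_k,r_k)$ describes $\xi_k$. Choose $\sigma=\pm1$ with $\sigma v_{k+1}=|v_{k+1}|$. Then $\sigma v_k=|v_k|+o(1)$ and
\[
\ell(\xi_{k+1})-\ell(\xi_k)\;\ge\;(r_{k+1}-r_k)-\frac AK\sigma(v_{k+1}-v_k).
\]
By~\eqref{ldot} and~\eqref{lpush}, this is at least $\alpha_k\gamma_0/2$ when $k$ is large and $\ell(\xi_k)\le r_0'$. Since $\sum_k\alpha_k=\infty$ and the increments tend to zero, $\liminf_k\ell(\xi_k)\ge r_0'$. Hence $\xi_k\in\inte Q$ for all large $k$.

\medskip\noindent\emph{Step 2: avoiding $G$ expands volume.}
Let $W=\{\xi\in\inte Q:|\varphi|<\mu/2\}$, an open convex set. Fix an index $j\ge2$ so large that the $\alpha_k$ with $k\ge j$ are small compared with $M^{-2}$. Fix also errors $(e_k)_{k\ge j}$ that tend to zero and have norms at most $M^{-2}$. Let $a_k,b_k,t_k$ be the quantities in~\eqref{clip} at $x=(\xi,0)$ with error $e_k$, viewed as functions of $\xi\in W$. Define the unprojected step
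\[
\Psi_k(\xi)=\xi-\alpha_k\big(a_k^\xi-t_kb_k^\xi\big),
\]
where the superscript selects the first three components. Let $E_j$ be the set of points of $W$ whose successive images under $\Psi_j,\Psi_{j+1},\ldots$ all lie in $W$. We show that $E_j$ has Lebesgue measure zero.

We have $a_k^\top b_k=Mq+N_k$, where $N_k$ and $\nabla N_k$ are $\mathcal{O}(1)$, and $N_k$ tends uniformly to $N=\nabla h_0^\top\nabla\theta$. Also $\|b_k\|^2$ and its gradient are $\mathcal{O}(1)$, and $\|b_k\|\ge1/4$. Thus $t_k$ is $\mathcal{O}(M)$-Lipschitz, and $\Psi_k$ is bi-Lipschitz on $W$. Where $|t_k|<1$,
\[
\nabla t_k=\frac{M\nabla q}{\|b_k\|^2}+\mathcal{O}(1),
\]
and $\nabla t_k=0$ almost everywhere on $\{|t_k|=1\}$. The Jacobian matrix of $\Psi_k$ is
\[
\Psi_k'=I-\alpha_k\nabla^2h_{t_k}+\alpha_k\,b_k^\xi\,\nabla t_k^\top.
\]
Since $\nabla q^\top\nabla\theta=Kr-B\ge\mu$, there are $c_1,C_1>0$ independent of $M$ such that, almost everywhere on $W$,
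\begin{equation}\label{det}
\log\det\Psi_k'\;\ge\;\alpha_k\big(c_1M\,\mathbf{1}\{|t_k|<1\}-C_1\big).
\end{equation}

Next we bound from below the share of steps with $|t_k|<1$ along the orbit $(\xi_k)$ of a point of $E_j$. Put $\tilde q=q+N/M$. If $|t_k|=1$, then $t_k(Mq+N_k)\ge\|b_k\|^2\ge1/16$, so $t_k=\sign\tilde q(\xi_k)$ for large $k$. In that case~\eqref{qdot} and $|\varphi|<\mu/2$ give
\begin{align*}
|\tilde q(\xi_{k+1})|-|\tilde q(\xi_k)|&\;\ge\;t_k\big(\tilde q(\xi_{k+1})-\tilde q(\xi_k)\big)\\
&\;=\;\alpha_k\big(Kr_k-B-t_k\varphi(\xi_k)+\mathcal{O}(1/M)\big)\;\ge\;\alpha_k\mu/4.
\end{align*}
Any step changes $|\tilde q|$ by $\mathcal{O}(\alpha_k)$, and $\tilde q$ is bounded on $W$. Hence there is $c_2>0$ independent of $M$ with
\begin{equation}\label{share}
\liminf_{k\to\infty}\frac{\sum_{i=j}^k\alpha_i\mathbf{1}\{|t_i(\xi_i)|<1\}}{\sum_{i=j}^k\alpha_i}\;\ge\;c_2.
\end{equation}

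The constants $c_1,c_2,C_1$ depend only on the parameters in~\eqref{par}, and we take $M>C_1/(c_1c_2)$. Let $\Phi_k=\Psi_k\circ\cdots\circ\Psi_j$. Bi-Lipschitz maps and their inverses preserve null sets, so the chain rule applies almost everywhere. By~\eqref{det} and~\eqref{share}, $\det\Phi_k'\to\infty$ almost everywhere on $E_j$. But $\Phi_k$ maps $E_j$ injectively into $W$, so $\int_{E_j}\det\Phi_k'\le\operatorname{vol}(W)$. By Fatou's lemma, $E_j$ is a null set.

\medskip\noindent\emph{Step 3: the iterates visit $G$ infinitely often.}
Outside a closed null set, the map $(a,b)\mapsto g$ of~\eqref{clip} is smooth and nonzero. It commutes with rotations and positive dilations, so its derivative there is surjective. Consequently $g_{j-1}$ has a density given $x_{j-1}$, and the law of $\xi_j$ is absolutely continuous on $\inte Y$.

The point $\xi_j$ is independent of the errors $(e_k)_{k\ge j}$, which determine $E_j$. By Step~2 and Fubini's theorem, the probability is zero that these errors are as in Step~2 and $\xi_j\in E_j$. Now suppose that $e_k\to0$ and $\xi_k\in W$ for all large $k$. Then $P_Y$ is eventually inactive, and this event of probability zero occurs for some large $j$. Taking the union over $j$ and using Step~1, we conclude that almost surely $\xi_k\in G$ infinitely often.

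Finally, apply Lemma~\ref{lem:disc} from a visit to $G$ after which all steps are $\rho$-steps with $\alpha_k\le\rho$. It gives $x_k\in\mathcal{C}$ for large $k$, and it shows that each of $q(\xi_k)\ge\rho$ and $q(\xi_k)\le-\rho$ occurs infinitely often. Lemma~\ref{lem:weights}, used with and without errors, yields the claim about the weights.
\end{proof}

For the Gaussian model and the stepsizes described above, the example therefore satisfies
\[
(1-\eps)D\;\le\;\liminf_{k\to\infty}\E[u(x_k)]\;\le\;D.
\]
Since $\mathcal{C}$ is closed and convex, the lower bound also holds for every averaging scheme in which the weight of each fixed iterate tends to zero.

The analysis in~\cite{LV} also assumes that the weights depend on the gradients in a Lipschitz way (Assumption~5.4 there). As a statement about arbitrary tuples of vectors this is false~\cite[Proposition~2]{Zhou}, but that is not the source of our example. At the true gradients of points of $\X$, the vector $b$ stays away from zero. So~\eqref{clip} is Lipschitz near this compact set of gradient pairs, and the weights are bounded elsewhere. The Lipschitz inequality thus holds between the true gradients at any point of $\X$ and any other pair of vectors, which covers every use made of it in~\cite{LV}. In particular, \eqref{LVrate} holds for the example.

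\subsection{The case of exact gradients}

The noise served only to bring the iterates into $G$. If we start there, we need neither noise nor a flat boundary, and constant stepsizes are allowed.

\begin{theorem}\label{th:body}
(\textbf{every feasible set and every condition number}) Let $n\ge4$, and let $\X\subset\R^n$ be compact and convex with nonempty interior. Let $\eps\in(0,1)$ and $\kappa>1$. For each of (a) and (b), there are two strongly convex quadratics, a nonempty open set $O\subset\X$, and $\bar\alpha>0$ such that the statement holds whenever the gradients are exact, $x_1\in O$, $0<\alpha_k\le\bar\alpha$, and $\sum_k\alpha_k=\infty$.
\begin{enumerate}
\item[(a)] $\liminf_ku(x_k)\ge(1-\eps)D>0$.
\item[(b)] $\liminf_ku(x_k)>0$, and Assumption~\ref{ass:conv} holds with $L/c<\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), use Lemma~\ref{lem:choice}(a) with $\epsilon=\eps/6$, and put $U=U_\epsilon$. For (b), use Lemma~\ref{lem:choice}(b) with $K<\kappa$ and $\eta$ small. No convex combination of $\nabla h_1$ and $\nabla h_{-1}$ then vanishes on $\Omega$, so a common descent direction exists at each point of $\Omega$. Hence the continuous function
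\begin{equation}\label{u0}
u_0(\xi)=\max_{\|\xi'-\xi\|\le1}\ \min_{t\in\{-1,1\}}\big(h_t(\xi)-h_t(\xi')\big)
\end{equation}
exceeds some $\gamma>0$ on $\Omega$, and we put $U=\{u_0>\gamma\}$. In both cases take $\rho$ from Lemma~\ref{lem:disc} and then $M$ from Lemma~\ref{lem:weights}. In case (b) the eigenvalues of $\nabla^2f_\pm$ are close to $1$ or to $K$, so $L/c<\kappa$. Choose $\bar\alpha\le\rho$ with $\bar\alpha\|g\|\le1$ on $Z$.

Take an interior point of $\X$ and a boundary point nearest to it. After a rigid motion, $\X$ lies in $\{z\ge0\}$ and contains the ball of some radius $R$ centered at $R\hat z$. We may assume that $R$ is as large as we wish. Indeed, for $\beta>0$ the substitution $x\mapsto\beta x$ turns the method for $\beta^{-2}f_\pm(\beta\,\cdot)$ on $\X$ into the method for $f_\pm$ on $\beta\X$. It leaves the stepsizes, the Hessians, and the ratio $u/D$ unchanged. For large $R$, the set
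\[
O=\{x:\ \xi\in\inte G,\ \|\zeta\|<1,\ 1/2<z<1\}
\]
lies in $\X$.

Let $x_k\in Z\cap\X$. Then $\|x_{k+1}\|\le C$ for a constant $C$ independent of $R$, and
\[
x_{k+1}=x_k-\alpha_k(g_k+\beta_k\nu_k),\qquad 0\le\beta_k\le\|g_k\|.
\]
Here either $\beta_k=0$, in which case $z$ decreases, or $\nu_k$ is a unit outward normal at the boundary point $x_{k+1}$. In the second case, $R\hat z+R\nu_k\in\X$ gives $R(1+\nu_k^\top\hat z)\le\nu_k^\top x_{k+1}\le C$. Also $\|x_{k+1}-R\hat z\|\ge R$. Therefore
\[
\|\nu_k+\hat z\|^2\le2C/R,\qquad z_{k+1}\le C^2/(2R).
\]
For large $R$ it follows in both cases that $0\le z_{k+1}\le1$, and that the first $n-1$ components of $\beta_k\nu_k$ have norm at most $\rho/2$. So the step in $\xi$ is a $\rho$-step, and $\|\zeta_{k+1}\|\le1-\alpha_k+\alpha_k\rho/2\le1$.

By induction, the hypothesis of Lemma~\ref{lem:disc} holds for $x_1\in O$. Thus $x_k\in Z$ for all $k$, and $\xi_k\in U$ for large $k$. For $\xi'$ in a fixed bounded set and $R$ large, the point $(\xi',0,R^{-1/2})$ lies in $\X$, and the values of $f_\pm$ there tend uniformly to $h_{\pm1}(\xi')$ as $R\to\infty$. We compare $x_k$ with such points. In case (b) this gives $u(x_k)\ge\gamma/2$ for large $k$. In case (a), \eqref{biggap} gives $u(x_k)\ge\frac12(1-5\epsilon)$. There $0\le f_\pm^*\le1/4$ for large $R$, while $0\in\X$ and $\frac12(f_++f_-)\ge\frac12$ on $\X$. Hence $\frac14\le D\le\frac12(1+\epsilon)$, and (a) follows.
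\end{proof}

The restriction $\kappa>1$ is necessary. If $L=c$, then $f_i=\frac c2\|\cdot-a_i\|^2$ up to constants, and the multi-gradient is the gradient of the convex function $\frac c2\operatorname{dist}(\cdot,\operatorname{conv}\{a_1,\ldots,a_m\})^2$. The method with exact gradients is then projected gradient descent on this function. For stepsizes at most $1/c$ with divergent sum, it converges to a fixed point, which is Pareto optimal.

\section{Other weighting rules}\label{sec:rules}

One might hope to keep the projection and choose better weights. Let $\Lambda:(\R^n)^m\to\R^m_+$ be a weighting rule, and consider
\begin{equation}\label{rule}
x_{k+1}=P_\X\Big(x_k-\alpha_k\sum_{i=1}^m\Lambda_i\big(\nabla f_1(x_k),\ldots,\nabla f_m(x_k)\big)\,\nabla f_i(x_k)\Big).
\end{equation}
A nonzero constant rule gives projected gradient descent on a fixed weighted sum. On smooth convex problems this converges to a Pareto point for small stepsizes with divergent sum. Among continuous rules, fixing the ratios of the weights is the only way to have such a guarantee.

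\begin{theorem}\label{th:rules}
(\textbf{failure of adaptive weights}) Let $m\ge2$ and $n\ge m+4$. Suppose that, on the set of linearly independent $m$-tuples, $\Lambda$ is continuous and nowhere zero and $\Lambda/\|\Lambda\|_1$ is not constant. Then there are a box $\X$ (in suitable orthonormal coordinates), strongly convex $C^\infty$ functions $f_1,\ldots,f_m$ with Lipschitz gradients, a nonempty open set $O\subset\X$, and $\bar\alpha>0$ with the following property. The iterates~\eqref{rule} satisfy $\liminf_ku(x_k)>0$ whenever $x_1\in O$, $0<\alpha_k\le\bar\alpha$, and $\sum_k\alpha_k=\infty$.
\end{theorem}

\begin{proof}
The construction is given in Appendix~\ref{app}.
\end{proof}

The hypotheses hold for the minimum-norm weights, for their $\ell_2$-regularized version~\cite{MoCo}, for gradient surgery with two objectives~\cite{PCGrad}, and for the Nash bargaining weights~\cite{Nash}. These rules were designed for unconstrained problems. The theorem says that none of them can be safely extended to constrained ones by appending a projection.

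\section{Conclusions}\label{sec:conc}

Under the sampling model and stepsizes of~\cite{LV}, the worst-case value of $\liminf_k\E[u(x_k)]/D$ for the SMG method is exactly one, already for two strongly convex quadratics. Larger batches, smaller stepsizes, and averaging do not lower it. A method that steps along a continuous, nonnegative combination of the current gradients and then projects must either fix the ratios of its weights or let them depend on more than those gradients. The methods of~\cite{DI,FS} do the latter by including $\X$ in the subproblem.

Our examples rely on gradients whose normal components are large compared with their tangential ones. We do not know how small this ratio must be to restore convergence. We have also not determined the worst-case gap at a given condition number, or whether two objectives can produce a positive limiting gap in fewer than four variables.

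\appendix
\section{Proof of Theorem~\ref{th:rules}}\label{app}

\begin{proof}
Write $\hat\Lambda=\Lambda/\|\Lambda\|_1$. Since $n>m$, the independent tuples form a connected open set. So $\hat\Lambda$ is nonconstant on some product of balls inside this set. Changing one vector at a time, we find a segment of independent tuples along which only one vector moves and some component of $\hat\Lambda$, say the first, is nonconstant. Restrict to the part between a minimizer and a maximizer of $\hat\Lambda_1$, and parametrize it affinely as $\Gamma(\tau)=(\Gamma_1(\tau),\ldots,\Gamma_m(\tau))$ for $\tau\in[-1,1]$. Then
\[
l_-=\hat\Lambda_1(\Gamma(-1))\;\le\;\hat\Lambda_1(\Gamma(\tau))\;\le\;\hat\Lambda_1(\Gamma(1))=l_+,\qquad l_-<l_+.
\]
All the vectors $\Gamma_i(\tau)$ lie in a subspace of dimension at most $m+1\le n-3$. Choose orthonormal coordinates $x=(\xi,z)\in\R^3\times\R^{n-3}$ in which their $\xi$-components vanish, and regard them as vectors in $\R^{n-3}$.

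Let $t(\lambda)=(2\lambda_1-l_+-l_-)/(l_+-l_-)$, and let $t^i$ be its value at the $i$-th vertex of $\Delta^m$. Then $\sum_i\lambda_ih_{t^i}=h_{t(\lambda)}$ for $\lambda\in\Delta^m$. Use Lemma~\ref{lem:choice}(b) with $K=2$ and $\eta$ so small that every $h_{t^i}$ is strongly convex. No convex combination of the $\nabla h_{t^i}$ vanishes on $\Omega$. So the function~\eqref{u0}, with the minimum taken over $t^1,\ldots,t^m$, exceeds some $\gamma>0$ on $\Omega$. Take $\rho$ from Lemma~\ref{lem:disc} for $U=\{u_0>\gamma\}$.

Fix a $C^\infty$ function $\chi:\R\to[-1,1]$ with $\chi(s)=\sign s$ for $|s|\ge\rho$. For $\beta,\omega,C>0$ define
\[
f_i(\xi,z)=\beta h_{t^i}(\xi)+\omega\,\Gamma_i\big(\chi(q(\xi))\big)^\top\sin(z/\omega)+\frac C2\|z\|^2,
\]
where the sine acts componentwise. For all $\omega$ and $C$,
\[
\nabla f_i(\xi,0)=\big(\beta\nabla h_{t^i}(\xi),\ \Gamma_i(\chi(q(\xi)))\big).
\]
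The number $\bar t(\xi)=t\big(\hat\Lambda(\Gamma(\chi(q(\xi))))\big)$ lies in $[-1,1]$ and equals $\sign q$ when $|q|\ge\rho$. By continuity and compactness, we can choose $\beta$ so small that for all $\xi\in Y_1$ the gradients at $(\xi,0)$ are independent, and their normalized weights $\hat\lambda$ satisfy
\[
\|\nabla h_{t(\hat\lambda)}(\xi)-\nabla h_{\bar t(\xi)}(\xi)\|\le\rho/2.
\]
Uniformly on $\R^n$, the Hessian of $f_i$ has diagonal blocks $\beta\nabla^2h_{t^i}+\mathcal{O}(\omega)$ and $CI+\mathcal{O}(1/\omega)$, and off-diagonal blocks $\mathcal{O}(1)$. Taking $\omega$ small and then $C$ large makes every $f_i$ strongly convex with a bounded Hessian.

Let $\X=Y_2\times[-\omega',\omega']^{n-3}$, where $Y_2$ is a box containing all points within distance one of $Y_1$. Choose $\omega'>0$ small. On the compact set $\{x\in\X:\xi\in Y_1\}$ the gradients then remain independent, $\|\Lambda\|_1$ lies between two positive constants, and $\beta^{-1}\sum_i\hat\Lambda_i\nabla_\xi f_i$ is within $\rho$ of $\nabla h_{\bar t(\xi)}(\xi)$. For small $\bar\alpha$, a step from this set does not activate the projection onto $Y_2$. It is therefore a $\rho$-step in $\xi$ with stepsize $\alpha_k\beta\|\Lambda\|_1\le\rho$. These stepsizes are bounded below by a fixed positive multiple of $\alpha_k$.

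Let $O=\inte G\times(-\omega',\omega')^{n-3}$. For $x_1\in O$, Lemma~\ref{lem:disc} gives $\xi_k\in U\cap Y_1$ for large $k$. Comparing $x_k$ with $(\xi',0)\in\X$, where $\xi'$ attains the maximum in $u_0(\xi_k)$, we obtain $u(x_k)\ge\beta\gamma-\mathcal{O}(\omega')$. This is at least $\beta\gamma/2$ for small $\omega'$.
\end{proof}

\end{document}
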